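\documentclass[letterpaper, 12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct[ ]{(}{)}{,}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Efron--Stein inequality beyond exchangeable pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which independent pairs \((X_j,Y_j)\) satisfy the Efron--Stein inequality. When \(X_j\) and \(Y_j\) have the same law for each \(j\), the condition is \(\tau_j\tau_\ell\le1\) for all \(j\ne\ell\). Here \(\tau_j\) is the sector constant of the \(j\)th pair, which vanishes precisely when the pair is exchangeable. Equality of the laws is necessary outside trivial cases. Assuming only equality of the laws, we also find the best constant in the inequality up to an absolute additive error. For \(n\) copies of one such pair, this constant stays bounded if and only if \(\tau<\infty\), and its limit is \(0.7246\ldots\times\tau+O(1)\).
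\end{abstract}

\section{Introduction}

The Efron--Stein inequality \citep{ES,Steele} compares the effect of resampling all the arguments of a function with the effects of resampling them one by one. \citet{BV} showed that the new value \(Y_j\) need not be independent of the old value \(X_j\): it is enough that each pair \((X_j,Y_j)\) is exchangeable. They also considered identically distributed pairs, meaning that \(X_j\stackrel d=Y_j\) for each \(j\). For these they showed that the best constant can be arbitrarily close to the number \(n\) of pairs, and that it is at most \(k/2\) if every variable takes at most \(k\) values.

In this note we replace exchangeability by a condition that is both necessary and sufficient (Theorem~\ref{t:main}). It involves one number \(\tau_j\) for each pair, and exchangeability is the case \(\tau_j=0\). The proof dilates the Markov operator of each pair to a unitary operator with gaps in its spectrum. This provides a substitute for the Fourier expansion on any state space.

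When the condition fails, we ask for the best constant. We give an explicit bound in terms of \(\max_j\tau_j\), which is attained by rotations of finite cycles (Theorem~\ref{t:sector}). We then compute the best constant for arbitrary identically distributed pairs, and every \(n\), with an additive error of at most \(8\) (Theorem~\ref{t:general}). This identifies the pairs whose independent copies satisfy a dimension-free inequality (Corollary~\ref{c:copies}).

As an application, the inequality holds with constant \(1\) for all identically distributed pairs of maximal correlation at most \(1/\sqrt2\), and this threshold is optimal. We finish by showing that, trivial cases aside, constant \(1\) forces \(X_j\stackrel d=Y_j\) (Proposition~\ref{p:laws}).

The closest earlier work is \citet{BV}. We take from it the truncation argument, the rotation examples, and the reduction to an inequality between sines, which is carried out there on finite cycles. Finiteness of \(\tau\) is the sector condition from the theory of nonreversible Markov processes; see \citet{MR} and \citet{Var}. Unitary dilations under a half-plane constraint were constructed by \citet{CL}. After a Cayley transform, our dilation lemma is a moment problem of degree two on the union of an interval and a point, a setting studied for matrices by \citet{SZ}. We prove the lemma directly and claim no novelty for it. Theorems~\ref{t:main}, \ref{t:sector} and \ref{t:general} are, to our knowledge, new.

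Throughout, the pairs \((X_1,Y_1),\dots,(X_n,Y_n)\) are independent, and \(X_j,Y_j\) take values in a standard Borel space that may depend on \(j\). For measurable \(f\) put \(Z_j=f(X_1,\dots,X_j,Y_{j+1},\dots,Y_n)\). Let \(C_*\) be the least \(C\ge0\) such that
\begin{equation}\label{e:ES}
E|Z_n-Z_0|^2\le C\sum_{j=1}^nE|Z_j-Z_{j-1}|^2\qquad\text{for all }f.
\end{equation}
Real and complex \(f\) give the same constant, since both sides split into real and imaginary parts. It is also enough to check \eqref{e:ES} for bounded \(f\). Indeed, truncating a real \(f\) at \(\pm R\) does not increase the right side, and Fatou's lemma applies to the left side as \(R\to\infty\).

\begin{theorem}[\citealp{BV}]\label{t:BV}
If every pair is exchangeable, then \eqref{e:ES} holds with \(C=1\).
\end{theorem}

Let \(X\) and \(Y\) both have law \(\mu\). For complex \(u\in L^2(\mu)\) set
\[
a(u)=\tfrac12E|u(Y)-u(X)|^2,\qquad b(u)=\Im E\bigl[u(Y)\overline{u(X)}\bigr].
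\]
Note that \(a(u)=0\) implies \(b(u)=0\). We use the conventions \(0/0=0\) and \(0\cdot\infty=0\). The \emph{sector constant} of the pair is
\[
\tau=\sup_u\frac{|b(u)|}{a(u)}\in[0,\infty].
\]
Taking \(u=tg+ih/t\) and optimizing over \(t>0\) shows that \(\tau\) is the best constant in
\[
\bigl|E[g(X)h(Y)-h(X)g(Y)]\bigr|\le\tau\,\|g(X)-g(Y)\|_2\,\|h(X)-h(Y)\|_2
\]
for real \(g,h\). In particular, \(\tau=0\) if and only if the pair is exchangeable. A subscript \(j\) will refer to the \(j\)th pair. Our main result contains Theorem~\ref{t:BV} as the case in which all \(\tau_j\) vanish.

\begin{theorem}\label{t:main}
Suppose that \(X_j\stackrel d=Y_j\) for each \(j\). Then \eqref{e:ES} holds with \(C=1\) if and only if
\[
\tau_j\tau_\ell\le1\qquad\text{for all }j\ne\ell.
\]
\end{theorem}

We first express \eqref{e:ES} in terms of operators. Inner products are linear in the first argument. The operator \(Pu(x)=E[u(Y)\mid X=x]\) is a contraction of \(L^2(\mu)\). Write \(P=I-A+iJ\) with \(A,J\) self-adjoint. Then \(\ip{Au}u=a(u)\) and \(\ip{Ju}u=b(u)\). Let \(P_j,A_j,J_j\) act on the \(j\)th coordinate of \(L^2(\mu_1\otimes\dots\otimes\mu_n)\), so that operators with different subscripts commute. For \(f\) in this space every \(Z_j\) has second moment \(\|f\|^2\), and independence gives
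\begin{equation}\label{e:forms}
\begin{aligned}
E|Z_n-Z_0|^2&=2\Re\ip{(I-P_1\cdots P_n)f}f,\\
E|Z_j-Z_{j-1}|^2&=2\Re\ip{(I-P_j)f}f=2\ip{A_jf}f.
\end{aligned}
\end{equation}
For \(0\le\alpha\le\pi/2\) let \(\Theta(\alpha)=\{0\}\cup[\alpha,\pi-\alpha]\).

\begin{lemma}\label{l:dilation}
Let \(P=I-A+iJ\) be a contraction of a complex Hilbert space \(H\), with \(A,J\) self-adjoint.

\textup{(a)} We have \(J^2\le2A\).

\textup{(b)} Let \(0\le\alpha\le\pi/2\). If \(\alpha>0\), assume that \(\pm J\le(\cot\alpha)A\). Then \(P=V^*UV\) for an isometry \(V:H\to H\oplus H\) and a unitary \(U\) with spectrum in \(\{e^{2i\theta}:\theta\in\Theta(\alpha)\}\).
\end{lemma}

\begin{proof}
Since \(P\) is a contraction, \(A\ge0\), and for all \(u,v\in H\),
\[
\Re\ip{P(u-iv)}{u+iv}\le\|u-iv\|\,\|u+iv\|\le\|u\|^2+\|v\|^2.
\]
The left side equals \(\ip{(I-A)u}u-\ip{(I-A)v}v+2\Re\ip{Ju}v\). Hence
\begin{equation}\label{e:block}
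2\Re\ip{Ju}v+\ip{Av}v\le\ip{Au}u+2\|v\|^2.
\end{equation}
Dropping \(\ip{Av}v\) and taking \(v=Ju/2\) gives (a).

For \(\alpha=0\), part (b) says that every contraction is the compression of a unitary on \(H\oplus H\), which is the dilation theorem of \citet{Hal}. Let \(\alpha>0\) and \(D=(A/2)^{1/2}\). By polarization, the hypothesis gives \(|\ip{Ju}v|\le2(\cot\alpha)\|Du\|\|Dv\|\). Thus \(\ip{TDu}{Dv}=\ip{Ju}v/2\) defines a self-adjoint operator \(T\) on the closure of the range of \(D\). Extend \(T\) by zero on the orthogonal complement. Then
\[
A=2D^2,\qquad J=2DTD,\qquad\|T\|\le\cot\alpha,
\]
and \eqref{e:block} becomes
\[
2\Re\ip{Du}{TDv}+\|Dv\|^2\le\|Du\|^2+\|v\|^2.
\]
Letting \(Du\) tend to \(TDv\), we get \(\|TDv\|^2+\|Dv\|^2\le\|v\|^2\). So \(G=(I+T^2)^{1/2}D\) is a contraction. Define
\[
Vv=\bigl(Gv,(I-G^*G)^{1/2}v\bigr),\qquad U=(T+i)(T-i)^{-1}\oplus I.
\]
Then \(V\) is an isometry and \(U\) is unitary. The spectrum of \(U\) is as required, because \((\cot\theta+i)/(\cot\theta-i)=e^{2i\theta}\). Finally,
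\[
V^*(U-I)V=2iD(I+T^2)(T-i)^{-1}D=2iD(T+i)D=P-I.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write \(\tau_j=\cot\alpha_j\) with \(0\le\alpha_j\le\pi/2\). The condition \(\tau_j\tau_\ell\le1\) is equivalent to
\begin{equation}\label{e:angles}
\sin^2\alpha_j+\sin^2\alpha_\ell\ge1,
\end{equation}
also when \(\tau_j\) or \(\tau_\ell\) is infinite.

Apply Lemma~\ref{l:dilation} to each pair. Put \(V=V_1\otimes\dots\otimes V_n\), and let \(U_j\) act on the \(j\)th factor of the enlarged tensor product. The \(U_j\) are commuting unitaries, and
\[
P_j=V^*U_jV,\qquad P_1\cdots P_n=V^*U_1\cdots U_nV.
\]
For bounded \(f\), let \(\nu\) be their joint spectral measure at the vector \(Vf\), in the coordinates \(e^{2i\theta_j}\) with \(0\le\theta_j<\pi\). It is a positive measure carried by \(\prod_j\Theta(\alpha_j)\), and \eqref{e:forms} gives
\begin{equation}\label{e:spectral}
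E|Z_n-Z_0|^2=4\int\sin^2\Bigl(\sum_j\theta_j\Bigr)\,d\nu,\qquad E|Z_j-Z_{j-1}|^2=4\int\sin^2\theta_j\,d\nu.
\end{equation}
Assume \eqref{e:angles} for all \(j\ne\ell\). Then \(\sin^2(\sum_j\theta_j)\le\sum_j\sin^2\theta_j\) on \(\prod_j\Theta(\alpha_j)\). Indeed, the two sides agree if at most one \(\theta_j\) is nonzero, and otherwise the right side is at least \(1\). Integrating proves \eqref{e:ES} with \(C=1\).

Conversely, assume \eqref{e:ES} with \(C=1\), and fix \(j\ne\ell\). Take \(f=u(x_j)v(x_\ell)\) with \(u,v\) of unit norm. Write \(a,b\) for \(a_j(u),b_j(u)\) and \(a',b'\) for \(a_\ell(v),b_\ell(v)\). By \eqref{e:forms},
\[
1-\Re\bigl[(1-a+ib)(1-a'+ib')\bigr]\le a+a',
\]
that is, \(bb'\le aa'\). Replacing \(u\) by \(\bar u\) preserves \(a\) and changes the sign of \(b\), so \(|bb'|\le aa'\). Taking suprema gives \(\tau_j\tau_\ell\le1\).
\end{proof}

The criterion applies to weakly dependent pairs with no symmetry. Recall that the maximal correlation \(r\) of an identically distributed pair is the norm of \(P\) on functions of mean zero.

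\begin{corollary}
Suppose that \(X_j\stackrel d=Y_j\) for each \(j\), and that \(r_j^2+r_\ell^2\le1\) for all \(j\ne\ell\). Then \eqref{e:ES} holds with \(C=1\). For every \(r\in(1/\sqrt2,1]\), this conclusion fails for two copies of some identically distributed pair of maximal correlation \(r\).
\end{corollary}

\begin{proof}
Adding a constant to \(u\) changes neither \(a(u)\) nor \(b(u)\). If \(u\) has mean zero and unit norm, then \((1-a(u))^2+b(u)^2\le r^2\). For \(r<1\) this gives \(|b(u)|/a(u)\le r/\sqrt{1-r^2}\). Hence \(\sin^2\alpha_j\ge1-r_j^2\) in all cases, and \eqref{e:angles} follows.

For the last claim, let \(X\) be uniform on \(\mathbb Z_8\). With probability \(r\), independently of \(X\), let \(Y=X+1\); otherwise let \(Y\) be an independent uniform variable. The maximal correlation is \(r\), and \(u(x)=e^{\pi ix/4}\) gives \(\tau\ge r/(\sqrt2-r)>1\).
\end{proof}

\section*{Sectorial case}

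Formula \eqref{e:spectral} also gives a dimension-free inequality when the \(\tau_j\) are merely bounded. For \(0<\alpha\le\pi/2\) let
\[
K_n(\alpha)=\max_{1\le m\le n}\frac{\sin^2(m\alpha)}{m\sin^2\alpha},\qquad
c=\max_{x>0}\frac{\sin^2x}x=\max_{x>0}\frac{1-\cos x}x=0.7246\ldots,
\]
where \(m\) is an integer. Clearly \(K_n(\alpha)\le c\alpha/\sin^2\alpha\) for all \(n\).

\begin{lemma}\label{l:sines}
If \(\theta_1,\dots,\theta_n\in\Theta(\alpha)\), then \(\sin^2(\sum_j\theta_j)\le K_n(\alpha)\sum_j\sin^2\theta_j\).
\end{lemma}

\begin{proof}
Discard the angles that vanish, and suppose that \(m\ge1\) remain.

First let \(m\alpha\le\pi/2\). Let \(\phi_j\in[\alpha,\pi/2]\) be the distance from \(\theta_j\) to \(\pi\mathbb Z\). Define \(\beta\ge\alpha\) by \(m\beta=\min(\sum_j\phi_j,\pi/2)\), and choose \(\psi_j\in[\alpha,\phi_j]\) with sum \(m\beta\). The distance from \(\sum_j\theta_j\) to \(\pi\mathbb Z\) is at most \(m\beta\), so \(\sin^2(\sum_j\theta_j)\le\sin^2(m\beta)\). By the identity
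\[
\sin^2x+\sin^2y=1-\cos(x+y)\cos(x-y),
\]
moving two of the \(\psi_j\) towards each other, with their sum fixed, does not increase \(\sum_j\sin^2\psi_j\). Finitely many such moves make them all equal to \(\beta\). Hence \(\sum_j\sin^2\theta_j\ge m\sin^2\beta\). The claim follows because
\[
\frac{\sin(m\beta)}{\sin\beta}=\sum_{\ell=0}^{m-1}\cos\bigl((m-1-2\ell)\beta\bigr)
\]
is positive and nonincreasing for \(0<\beta\le\pi/(2m)\).

Now let \(m\alpha>\pi/2\). Put \(\ell=\lfloor\pi/(2\alpha)\rfloor\) and \(q=\ell+1\). Then \(2\le q\le m\) and \(\pi/2-\pi/(2q)\le\ell\alpha\le\pi/2\). We have \(\sin^2(\pi/(2q))\le1/q\): this is an equality for \(q=2\), and follows from \(\sin x\le x\) for \(q\ge3\). Therefore \(\sin^2(\ell\alpha)\ge1-1/q\ge\ell/m\), and
\[
\frac{\sin^2(\sum_j\theta_j)}{\sum_j\sin^2\theta_j}\le\frac1{m\sin^2\alpha}\le\frac{\sin^2(\ell\alpha)}{\ell\sin^2\alpha}\le K_n(\alpha).\qedhere
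\]
\end{proof}

\begin{theorem}\label{t:sector}
Let \(0<\alpha\le\pi/2\). If \(X_j\stackrel d=Y_j\) and \(\tau_j\le\cot\alpha\) for each \(j\), then
\[
C_*\le K_n(\alpha).
\]
When \(\alpha=\pi/k\) for an integer \(k\ge2\), the bound is attained for every \(n\).
\end{theorem}

\begin{proof}
For the bound, integrate Lemma~\ref{l:sines} against the measure in \eqref{e:spectral}. For equality, let \(X_j\) be uniform on \(\mathbb Z_k\) and \(Y_j=X_j+1\). The characters form an orthonormal eigenbasis of \(P_j\), with eigenvalues \(e^{2\pi i\ell/k}\). Thus \(\tau_j=\max_{0<\ell<k}|\cot(\pi\ell/k)|=\cot(\pi/k)\). The function \(f=\exp(2\pi i(x_1+\dots+x_m)/k)\) gives the \(m\)th term in the definition of \(K_n(\pi/k)\).
\end{proof}

\begin{remark}
Suppose that an identically distributed pair takes at most \(k\ge2\) values. Its law is a mixture of uniform rotations of cycles of length at most \(k\), as in \citet{BV}. Since \(a(u)\) and \(b(u)\) are linear in the law, \(\tau\le\cot(\pi/k)\). Such bounds are known; see \citet{LX} and \citet{OIK}. So Theorem~\ref{t:sector} covers these pairs. Here the inequality itself is due to Baslingker and Vir\'ag. Their constant \(\rho(k,\dots,k)\) is the maximum of \(\sin^2(\sum_j\theta_j)/\sum_j\sin^2\theta_j\) over \(\theta_j=\pi u_j/m_j\), with integers \(0\le u_j<m_j\le k\), and they bound it by \(k/2\). Lemma~\ref{l:sines} evaluates it as \(K_n(\pi/k)\). This equals \(1\) for \(k\le4\), and its supremum over \(n\) is asymptotic to \(ck/\pi=0.2306\ldots\times k\) as \(k\to\infty\).
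\end{remark}

\section*{General case}

Theorem~\ref{t:sector} is a worst-case bound, and it says nothing if some \(\tau_j\) is infinite. To treat any given family of identically distributed pairs, define
\[
\Gamma=\sup\frac{1-\cos\bigl(b_1(u_1)+\dots+b_n(u_n)\bigr)}{a_1(u_1)+\dots+a_n(u_n)},
\]
where the supremum is over \(u_j\in L^2(\mu_j)\) of unit norm. Only functions of one variable enter this definition. By Lemma~\ref{l:dilation}(a),
\begin{equation}\label{e:parabola}
b_j(u)^2\le2a_j(u)\qquad\text{if }\|u\|=1,
\end{equation}
so \(\Gamma\le n\). The sets
\[
W_j=\{(a_j(u),b_j(u)):\|u\|=1\}\subset\mathbb R^2
\]
are bounded and contain the origin. They are convex by the Toeplitz--Hausdorff theorem, being affine images of the numerical ranges of the \(P_j\). Put
\[
h_j(s)=\sup_{(a,b)\in W_j}(sb-a),\qquad h=h_1+\dots+h_n.
\]
Each \(h_j\) is convex, and \(0\le h_j(s)\le s^2/2\) by \eqref{e:parabola}. The following lemma uses the proximal map of \citet{Mor}.

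\begin{lemma}\label{l:slope}
Let \(\gamma>\Gamma\), \(F(x)=(1-\cos x)/\gamma\) and \(L=3/(2\gamma)\). There is an \(L\)-Lipschitz function \(\lambda:\mathbb R\to\mathbb R\) such that
\[
x\lambda(x)-h(\lambda(x))\ge F(x)\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
Let \(W\) be the closure of \(W_1+\dots+W_n\). It is compact and convex, \(h(s)=\max_W(sb-a)\), and \(a\ge F(b)\) for \((a,b)\in W\). Put \(M=1/(2\gamma)\). For \(y\in\mathbb R\), choose \((a_y,b_y)\) minimizing \(a+M(b-y)^2/2\) over \(W\), and set \(s(y)=M(y-b_y)\). The first-order condition for the minimum is
\begin{equation}\label{e:first}
s(y)b-a\le s(y)b_y-a_y\qquad\text{for all }(a,b)\in W.
\end{equation}
Thus \(h(s(y))=s(y)b_y-a_y\). Apply \eqref{e:first} to \((a_z,b_z)\), exchange the roles of \(y\) and \(z\), and add. This gives \((s(y)-s(z))(b_y-b_z)\ge0\), or
\[
(s(y)-s(z))^2\le M(s(y)-s(z))(y-z).
\]
So \(s\) is \(M\)-Lipschitz, and \(\lambda(x)=s(x+2\sin x)\) is \(L\)-Lipschitz.

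Fix \(x\), and write \((a,b)=(a_y,b_y)\) for \(y=x+2\sin x\). Then \(\lambda(x)=F'(x)+M(x-b)\), so
\[
x\lambda(x)-h(\lambda(x))=a+\lambda(x)(x-b)\ge F(b)+F'(x)(x-b)+M(x-b)^2.
\]
Since \(|F''|\le2M\), Taylor's formula at \(x\) shows that the right side is at least \(F(x)\).
\end{proof}

\begin{theorem}\label{t:general}
If \(X_j\stackrel d=Y_j\) for each \(j\), then
\[
\Gamma-2\le C_*\le\Gamma+8.
\]
\end{theorem}

For the upper bound we apply a one-coordinate inequality whose parameter depends on the remaining coordinates. This device is modelled on the cavity field of mean-field spin systems.

\begin{proof}
We begin with the lower bound. Let \(f=\prod_ju_j(x_j)\) with \(\|u_j\|=1\). Write \(a_j,b_j\) for \(a_j(u_j),b_j(u_j)\), and put \(z_j=1-a_j+ib_j\). Since \(|z_j|\le1\), \eqref{e:parabola} gives
\[
\Bigl|\prod_jz_j-\prod_je^{ib_j}\Bigr|\le\sum_j|z_j-e^{ib_j}|\le\sum_j(a_j+b_j^2/2)\le2\sum_ja_j.
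\]
By \eqref{e:forms}, \(1-\Re\prod_jz_j\le C_*\sum_ja_j\). Hence \(\Gamma\le C_*+2\).

For the upper bound let \(B=J_1+\dots+J_n\) and \(S=A_1+\dots+A_n\). We first compare \(P_1\cdots P_n\) with \(e^{iB}\). Write \(e^{it}=1+it+t^2w(t)\), where \(w\) is continuous and \(|w|\le1/2\) on \(\mathbb R\). Telescoping gives
\[
e^{iB}-P_1\cdots P_n=\sum_jQ_j(e^{iJ_j}-P_j)=\sum_jQ_j\bigl(A_j+J_jw(J_j)J_j\bigr),
\]
where \(Q_j=\prod_{\ell<j}P_\ell\prod_{\ell>j}e^{iJ_\ell}\). This is a contraction that commutes with \(A_j^{1/2}\) and \(J_j\). By Lemma~\ref{l:dilation}(a),
\begin{equation}\label{e:compare}
\bigl|\ip{(e^{iB}-P_1\cdots P_n)f}f\bigr|\le\sum_j\Bigl(\|A_j^{1/2}f\|^2+\tfrac12\|J_jf\|^2\Bigr)\le2\ip{Sf}f.
\end{equation}
In view of \eqref{e:forms} and \eqref{e:compare}, it remains to prove
\begin{equation}\label{e:cos}
I-\cos B\le(\Gamma+6)S.
\end{equation}

Take \(\gamma,F,L,\lambda\) as in Lemma~\ref{l:slope}. By the definition of \(h_j\), we have \(sJ_j-h_j(s)I\le A_j\) for every real \(s\). The operator \(B-J_j\) acts only on the other coordinates, so its spectral projections commute with \(A_j\) and \(J_j\). Therefore
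\[
\psi(B-J_j)J_j-h_j\bigl(\psi(B-J_j)\bigr)\le A_j
\]
for every real step function \(\psi\). By uniform approximation on the spectrum, the same holds for continuous \(\psi\). Choose \(\psi=\lambda/(1+L)\), multiply by \(1+L\), and sum over \(j\). In the joint functional calculus of the commuting self-adjoint operators \(J_j\), the result reads
\begin{equation}\label{e:cavity}
\Phi(J_1,\dots,J_n)\le(1+L)S,
\end{equation}
where, with \(x=y_1+\dots+y_n\),
\[
\Phi(y_1,\dots,y_n)=\sum_j\left[\lambda(x-y_j)\,y_j-(1+L)\,h_j\!\left(\frac{\lambda(x-y_j)}{1+L}\right)\right].
\]

We now bound the scalar function \(\Phi\) from below. Write \(\lambda(x-y_j)=\lambda(x)+\delta_j\), so that \(|\delta_j|\le L|y_j|\). Then \(\lambda(x-y_j)y_j\ge\lambda(x)y_j-Ly_j^2\). By convexity and the bound \(h_j(s)\le s^2/2\),
\[
(1+L)\,h_j\!\left(\frac{\lambda(x)+\delta_j}{1+L}\right)\le h_j(\lambda(x))+L\,h_j(\delta_j/L)\le h_j(\lambda(x))+\frac L2y_j^2.
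\]
Summing over \(j\) and using Lemma~\ref{l:slope},
\[
\Phi(y_1,\dots,y_n)\ge x\lambda(x)-h(\lambda(x))-\frac{3L}2\sum_jy_j^2\ge F(x)-\frac{3L}2\sum_jy_j^2.
\]
Together with \eqref{e:cavity} and Lemma~\ref{l:dilation}(a), this yields
\[
F(B)\le(1+L)S+\frac{3L}2\sum_jJ_j^2\le(1+4L)S.
\]
Multiplying by \(\gamma\) gives \(I-\cos B\le(\gamma+6)S\). Letting \(\gamma\downarrow\Gamma\) proves \eqref{e:cos}.
\end{proof}

\begin{corollary}\label{c:copies}
Let \(X\stackrel d=Y\), let \(\tau\in[0,\infty]\) be the sector constant of the pair, and let \(C_n\) be the value of \(C_*\) for \(n\) independent copies of it. Then \(C_n\) is nondecreasing, and
\[
c\tau-2\le\lim_{n\to\infty}C_n\le c\tau+8.
\]
In particular, \(C_n\) is bounded if and only if \(\tau<\infty\).
\end{corollary}

\begin{proof}
Monotonicity holds because \(f\) may ignore a coordinate. Let \(\Gamma_n\) be the value of \(\Gamma\) for \(n\) copies. By Theorem~\ref{t:general} it suffices to show that \(\Gamma_n\to c\tau\). The inequality \(1-\cos x\le c|x|\) gives \(\Gamma_n\le c\tau\).

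Let \(x_0>0\) satisfy \(1-\cos x_0=cx_0\), and let \((a,b)\in W_1\) with \(b\ne0\). For large \(n\) we have \(t=x_0/(n|b|)\le1\), so \((ta,tb)\in W_1\) by convexity. Using this point in every coordinate gives
\[
\Gamma_n\ge\frac{1-\cos x_0}{nta}=c\,\frac{|b|}a.
\]
The supremum of \(|b|/a\) over \(W_1\) is \(\tau\), so the claim follows.
\end{proof}

\section*{Unequal laws for \(X_j,Y_j\)}

To complete the characterization we remove the assumption \(X_j\stackrel d=Y_j\). A pair with \(X_j=Y_j\) almost surely can be deleted without changing \(C_*\), by conditioning on its value. If at most one pair remains, then \eqref{e:ES} is an identity for \(C=1\). All other cases are covered by the following.

\begin{proposition}\label{p:laws}
Let \(n\ge2\), and suppose that \(\mathbb P(X_j\ne Y_j)>0\) for each \(j\). Then \eqref{e:ES} holds with \(C=1\) if and only if \(X_j\stackrel d=Y_j\) for each \(j\) and \(\tau_j\tau_\ell\le1\) for all \(j\ne\ell\).
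\end{proposition}

\begin{proof}
By Theorem~\ref{t:main}, we only need to show that the inequality forces equal laws. Fix \(j<\ell\), and take \(f=g(x_j)v(x_\ell)\) with \(g,v\) real and bounded. Only the \(j\)th and \(\ell\)th increments can be nonzero, and \eqref{e:ES} with \(C=1\) says that their product has nonpositive mean. By independence this reads \(p(g)q(v)\le0\), where
\[
p(g)=E\bigl[g(X_j)(g(X_j)-g(Y_j))\bigr],\qquad q(v)=E\bigl[v(Y_\ell)(v(X_\ell)-v(Y_\ell))\bigr].
\]
For indicators,
\[
p(\mathbf 1_R)=\mathbb P(X_j\in R,\,Y_j\notin R),\qquad q(\mathbf 1_{R'})=-\mathbb P(Y_\ell\in R',\,X_\ell\notin R').
\]
Countably many measurable sets separate points, so \(p\) takes a positive value and \(q\) takes a negative value.

If \(X_j\) and \(Y_j\) had different laws, we could choose \(g\) with \(Eg(X_j)\ne Eg(Y_j)\). Then \(p(g+t)=p(g)+tE[g(X_j)-g(Y_j)]\) would be negative for some real \(t\), which contradicts \(pq\le0\). In the same way, different laws for \(X_\ell\) and \(Y_\ell\) would make \(q\) take a positive value.
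\end{proof}

Unequal laws also rule out a dimension-free bound for independent copies of a pair. If \(\delta=\mathbb P(X\in R)-\mathbb P(Y\in R)\ne0\), then \(f=\sum_j\mathbf 1_R(x_j)\) has \(E|Z_n-Z_0|^2\ge\delta^2n^2\) and \(|Z_j-Z_{j-1}|\le1\), so \(C_*\ge\delta^2n\).

\begin{remark}
For real \(f\), our upper bounds hold with the same constants when the squares in \eqref{e:ES} are replaced by \(p\)th powers, \(0<p<2\). To see this, apply \eqref{e:ES} to \(e^{itf}\) and use the classical fact that \(\int_0^\infty|e^{itx}-1|^2\,t^{-1-p}\,dt\) is a positive constant multiple of \(|x|^p\).
\end{remark}

\begin{thebibliography}{99}

\bibitem[Baslingker and Vir\'ag(2026)]{BV}
Baslingker, J. and Vir\'ag, B. (2026). The Efron-Stein inequality for identically distributed pairs, arXiv:2605.05388.

\bibitem[Choi and Li(2001)]{CL}
Choi, M.-D. and Li, C.-K. (2001). Constrained unitary dilations and numerical ranges, \emph{Journal of Operator Theory} \textbf{46}: 435--447.

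\bibitem[Efron and Stein(1981)]{ES}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance, \emph{The Annals of Statistics} \textbf{9}: 586--596.

\bibitem[Halmos(1950)]{Hal}
Halmos, P. R. (1950). Normal dilations and extensions of operators, \emph{Summa Brasiliensis Mathematicae} \textbf{2}: 125--134.

\bibitem[Landim and Xu(2015)]{LX}
Landim, C. and Xu, T. (2015). Metastability of finite state Markov chains: a recursive procedure to identify slow variables for model reduction, arXiv:1512.06597.

\bibitem[Ma and R\"ockner(1992)]{MR}
Ma, Z.-M. and R\"ockner, M. (1992). \emph{Introduction to the Theory of (Non-Symmetric) Dirichlet Forms}, Springer.

\bibitem[Moreau(1965)]{Mor}
Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} \textbf{93}: 273--299.

\bibitem[Ohga, Ito and Kolchinsky(2023)]{OIK}
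Ohga, N., Ito, S. and Kolchinsky, A. (2023). Thermodynamic bound on the asymmetry of cross-correlations, \emph{Physical Review Letters} \textbf{131}: 077101.

\bibitem[Steele(1986)]{Steele}
Steele, J. M. (1986). An Efron-Stein inequality for nonsymmetric statistics, \emph{The Annals of Statistics} \textbf{14}: 753--758.

\bibitem[Sun and Zalar(2025)]{SZ}
Sun, S. and Zalar, A. (2025). Matrix Fej\'er-Riesz type theorem for a union of an interval and a point, arXiv:2507.01357.

\bibitem[Varadhan(1995)]{Var}
Varadhan, S. R. S. (1995). Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion, \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{31}: 273--285.

\end{thebibliography}
\end{document}
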